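# More candidates can hurt: Worst-case bias of NNK polytope interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non negative kernel regression (NNK) predicts a label from a few training points chosen among the $k$ nearest neighbors of the query. Since redundant candidates receive zero weight, the method is regarded as insensitive to $k$. In this paper, we show that its worst-case bias depends on $k$ polynomially and not monotonically. We consider $N$ samples from an arbitrary distribution on a convex body of fixed dimension $d\ge5$, a fixed Gaussian or cosine kernel, and a Lipschitz target. The worst-case squared bias has order $N^{-2/d}$ at $k=1$, rises to $N^{-4/(3d-2)}$ at $k=N^{(d-2)/(3d-2)}$, and recovers only when $k$ is of order $N^{1-2/d}$. Our upper and lower bounds match up to constants, except in a short range of $k$ near $N^{1/3}$. The lower bound gives noiseless classification problems, one for each $N$, on which an intermediate $k$ errs with probability at least $1/5$ while the errors for $k=1$ and $k=N$ tend to zero. Finally, we find the rate for targets with a Lipschitz gradient for every $k$, and show that a locally scaled Gaussian kernel removes the loss for Lipschitz targets.

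## I. Introduction

A local learning method has to decide which training points are relevant to a query. The nearest neighbor rule uses a single point. Its limiting risk is at most twice the Bayes risk [1], and its rate is optimal for noiseless Hölder targets [2]. Averaging $k$ neighbors suppresses noise, but for Lipschitz targets in dimension $d\ge3$ it raises the squared bias bound from $N^{-2/d}$ to $(k/N)^{2/d}$ [3].

Shekkizhar and Ortega [4], [5] proposed to treat the $k$ nearest neighbors only as *candidates*. Their NNK method reconstructs the query in kernel space from a non negative combination of the candidates, and applies the normalized coefficients to the labels. In their experiments on neural network embeddings [4], weighted nearest neighbors deteriorate as $k$ grows while NNK improves slightly. The natural explanation is that a new candidate is used only if it improves the reconstruction.

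The available theory does not test this explanation. Following the analysis of simplicial interpolation by Belkin, Hsu and Mitra [6], the risk bound of [4] controls the bias through the largest diameter of an NNK polytope. It gives no rate for this diameter in terms of $N$ and $k$. One might hope to improve the bound to the nearest neighbor rate for every $k$.

In this paper, we show that this improvement is impossible, and we identify the values of $k$ for which it holds. For a fixed Gaussian or cosine kernel and $d\ge5$, NNK attains the optimal Hölder rate uniformly over distributions if and only if $k$ is bounded or $k$ is at least of order $N^{1-2/d}$. Up to $k=N^{(d-2)/(3d-2)}$, its worst-case bias is as large as the bound for plain averaging of all $k$ candidates. The loss comes from the preselection step. A truncated candidate set can place the query on a flat part of the boundary of a convex set, where distant collinear points reconstruct it better than nearby points do.

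Our upper bound counts how many training points can be in this position at once. It combines the leave one out packing argument for nearest neighbor distances [3] with the joint packing of points and normals due to Dudley [7] and Bronshtein and Ivanov [8], written in the coordinates of Minty [9]. The additional step is to pack tubes in place of balls. This is in the spirit of the theorem of Ewald, Larman and Rogers [10] that segments on a convex surface are scarce. We are not aware of earlier distribution-free rates for NNK as a function of $k$.

Finally, we show in the same setting that for smoother targets more candidates do improve the rate, and that the Hölder loss disappears when the Gaussian bandwidth equals the distance to the $k$th neighbor. Such local scaling is an established heuristic [11]. Only the guarantee is new.

## II. Preliminaries and Background

### A. Statistical Setup

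Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. The test pair $(X,Y)$ and the training pairs $(X_1,Y_1),\dots,(X_N,Y_N)$, with $N\ge3$, are i.i.d. in $\mathcal X\times[0,1]$. We write $\mu$ for the law of $X$ and $\eta(x)=\mathbb E(Y\mid X=x)$.

For $0<\alpha\le1$, let $\mathcal F_\alpha$ consist of the functions $\eta:\mathcal X\to[0,1]$ with $|\eta(x)-\eta(y)|\le|x-y|^\alpha$. Let $\mathcal F_2$ consist of the functions $\eta:\mathcal X\to[0,1]$ whose gradient is $1$-Lipschitz and has norm at most $1$.

### B. Kernels

We consider the Gaussian kernel and the range normalized cosine kernel of [4],

$$
K(x,y)=e^{-|x-y|^2/2\sigma^2},\qquad K(x,y)=\tfrac12\bigl(1+\langle\omega(x),\omega(y)\rangle\bigr),
$$

where $\omega(x)=(1,x)/\sqrt{1+|x|^2}$. The second form covers unit norm embeddings in $\mathbb R^{d+1}$ with non negative entries, such as normalized ReLU features. After a rotation, these are the points $\omega(x)$ with $x$ in a simplex.

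Both kernels are positive and have a feature map $\phi$ with $\|\phi(x)\|=1$. The kernel is fixed, except in Theorem 4. Positive constants $c,C$ may depend on $d$, $\mathcal X$, $\alpha$ and the kernel, but not on $N$, $k$ or the distribution. The symbol $\asymp$ denotes equality up to such constants.

### C. Non Negative Kernel regression (NNK)

Given a query $x$ and $1\le k\le N$, let $S$ index the $k$ training points with the largest values of $K(x,X_j)$. The normalized NNK estimate [4] is

$$
\theta\in\arg\min_{\theta\ge0}\Bigl\|\phi(x)-\sum_{j\in S}\theta_j\phi(X_j)\Bigr\|,\qquad w_j=\frac{\theta_j}{\sum_l\theta_l},\qquad\hat\eta(x)=\sum_{j\in S}w_jY_j .
$$

Ties are resolved by any measurable rule that ignores the labels. The plug-in classifier is $\hat f=\mathbb I(\hat\eta>1/2)$. The subject of our work is

$$
B_\alpha(N,k)=\sup_\mu\ \sup_{\eta\in\mathcal F_\alpha}\mathbb E\Bigl(\sum_jw_j\eta(X_j)-\eta(X)\Bigr)^2 .
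$$

This is the worst-case excess risk for noiseless labels, and the worst-case squared bias for noisy labels.

## III. Bias of Local Polytope Interpolation

In this section, we first replace the kernel objective by a Euclidean one and then state our bounds. All proofs are in the supplementary material.

For a probability vector $w$ on $S$, define

$$
m=\sum_jw_j(X_j-x),\qquad u=\sum_jw_j|X_j-x|,\qquad v=\sum_jw_j|X_j-x|^2,
$$

and $J_\tau(w)=\tau|m|+v$. Let $\rho(x)=\max_{j\in S}|X_j-x|$.

**Proposition 1.** *For either fixed kernel, there are constants $\Lambda,\kappa\ge1$ such that the following hold with $\tau=1$.*

- *(P1) If $j\in S$ and $l\notin S$, then $|X_j-x|\le\Lambda|X_l-x|$.*
- *(P2) The NNK weights satisfy $J_\tau(w)\le\kappa\min_{w'}J_\tau(w')$, where $w'$ ranges over probability vectors on $S$.*

*For the Gaussian kernel with bandwidth $\sigma=\rho(x)$, they hold with $\tau=\rho(x)$. (If $\rho(x)=0$, equal weights are used.)*

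*Remark 1.* Our proofs use nothing else about NNK. The two terms of $J_\tau$ are familiar. Minimizing $v$ subject to $m=0$ gives Delaunay interpolation [12], and a penalized version appears in [13]. Curth [14] discusses a related split of the nearest neighbor bias.

### A. A lower bound for every $k$

Let $k_1=N^{(d-2)/(3d-2)}$ and $k_2=N^{1-2/d}$, and define

$$
r(N,k)=\begin{cases}(k/N)^{1/d},&k\le k_1,\\ (kN)^{-1/(2d-2)},&k_1\le k\le k_2,\\ N^{-1/d},&k\ge k_2.\end{cases}
$$

Equivalently, $r=\max\{N^{-1/d},\min\{(k/N)^{1/d},(kN)^{-1/(2d-2)}\}\}$.

**Theorem 1.** *Let $d\ge3$. For every $N$ and $k$ there is a distribution, depending on $N$ and $k$, in which $X$ has a density, $Y=f(X)\in\{0,1\}$, the two classes are at distance at least $c\,r(N,k)$, and*

$$
P(\hat f(X)\ne Y)\ge1/5 .
$$

*Moreover, $B_\alpha(N,k)\ge c\,r(N,k)^{2\alpha}$ for $0<\alpha\le1$.*

### B. A distribution-free upper bound

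Let $\tilde r(N,k)=\min\{(k/N)^{1/d},((\log N)/k)^{2/(d-1)}\}$.

**Theorem 2.** *Let $d\ge5$. For every $\mu$, $N$ and $k$, the NNK weights at the test point satisfy*

$$
\mathbb E\,u^2\le C(r+\tilde r)^2 .
$$

*Consequently, $B_\alpha(N,k)\le C(r+\tilde r)^{2\alpha}$ for $0<\alpha\le1$, and*

$$
B_\alpha(N,k)\asymp r(N,k)^{2\alpha}\qquad\text{if }k\le k_1\text{ or }k\ge(N\log^4N)^{1/3}.
$$

*Remark 2.* In the remaining range of $k$, we do not determine the exact order. There $\tilde r$ exceeds $r$ by a factor of at most $N^{1/((d-1)(3d-1))}\log N$. The exponent of $k_1$ tends to $1/3$ as $d$ grows, so this range is short on a logarithmic scale. It does not affect the following characterization.

**Corollary 2.1.** *Let $d\ge5$ and $0<\alpha\le1$. A sequence $k_N$ satisfies $B_\alpha(N,k_N)=O(N^{-2\alpha/d})$ if and only if*

$$
\min\{k_N,\ N^{1-2/d}/k_N\}=O(1).
$$

The rise and fall also occur on a single classification problem.

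**Corollary 2.2.** *Let $d\ge5$. For every $N$ there is a noiseless classification problem on which NNK with $k=\lfloor k_1\rfloor$ has error at least $1/5$, while NNK with $k=1$ and with $k=N$ both have error at most $CN^{-2(d-2)/(d(3d-2))}$.*

We also obtain a rate for the limiting bound of twice the Bayes risk stated in [4].

**Corollary 2.3.** *Let $d\ge5$. Suppose that $\eta$ is $(A,\alpha)$-Hölder and $\operatorname{var}(Y\mid X=x)$ is $(A',\alpha')$-Hölder, with $0<\alpha,\alpha'\le1$. Then, for every $\mu$,*

$$
\mathbb E(\hat\eta(X)-\eta(X))^2\le\mathbb E(Y-\eta(X))^2+CA^2(r+\tilde r)^{2\alpha}+CA'(r+\tilde r)^{\alpha'} .
$$

### C. Smooth targets and local bandwidths

A better reconstruction of the query does help when the target is locally close to linear.

**Theorem 3.** *Let $d\ge5$. For all $1\le k\le N$,*

$$
B_2(N,k)\asymp N^{-4/d}+(k/N)^{2/d}\,k^{-4/(d-1)} .
$$

*Remark 3.* This rate decreases with $k$, which agrees with the trend reported in [4]. It reaches $N^{-4/d}$ when $k$ is of order $N^{(d-1)/(d+1)}$. Thus, for $k\le k_1$, additional candidates improve the rate for smooth targets and worsen it for Lipschitz targets.

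A local bandwidth removes this conflict.

**Theorem 4.** *Let $d\ge5$, and use the Gaussian kernel with bandwidth $\sigma=\rho(x)$ at the query $x$. For all $1\le k\le N$ and $0<\alpha\le1$,*

$$
B_\alpha(N,k)\le CN^{-2\alpha/d},\qquad B_2(N,k)\le C(kN)^{-2/d}.
$$

## IV. The Example

In this section, we describe the distribution of Theorem 1 informally. It consists of about $N/k$ well separated cylinders, each of radius and height $\ell\approx(k/N)^{1/d}$. A cylinder holds more than $k$ training points, so the candidates of a query all lie on its own cylinder. Within a cylinder, the data lie near $g$ vertical lines on the lateral surface. The labels form horizontal stripes.

On each line, training points are about $t\approx\ell g/k$ apart. Interpolating along the query's line gives $m\approx0$ and $v\approx t^2$. Other lines may contain much closer points. However, they all lie behind the tangent plane at the query, by at least $\Delta\approx\ell g^{-2/(d-2)}$, so any combination of them has $|m|\gtrsim\Delta$.

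When $\Delta\gg t^2$, NNK therefore stays on the query's line and takes its labels from other stripes. The largest $t\le\ell$ compatible with this condition is of order $\min\{\ell,(kN)^{-1/(2d-2)}\}$. With $k=N$, points on other cylinders can cancel the offset $\Delta$ at small cost, and nearby points become usable again.

## V. Discussion and Future Work

A good reconstruction of the query does not guarantee that the selected training points are close to it. This matters for explanation as well as for prediction, since $u$ is the mean distance from the query to the instances offered as evidence. Our statements concern the worst case in fixed dimension. We ran no experiments, and we do not claim that trained embeddings resemble the example.

We end with two open questions.

- What is the exact order for $k_1<k<(N\log^4N)^{1/3}$? The term $\tilde r$ comes from neighbors that are candidates for one query but not for a nearby one. Our proof treats these neighbors crudely.
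- How much of the loss remains for densities bounded above and below? The densities in Theorem 1 concentrate near finite sets.

## Supplementary Material

Throughout, $\bar\rho=(k/N)^{1/d}$.

### A. Proof of Proposition 1

Property (P1) holds with $\Lambda=1$ for the Gaussian kernel. For the cosine kernel, candidates are ranked by $|\omega(x)-\omega(X_j)|$. The smooth embedding $\omega$ is bi-Lipschitz on $\mathcal X$, which gives (P1).

For both kernels there is a constant $L\ge1$ such that, for $x,y\in\mathcal X$ and $h\in\mathbb R^d$,

$$
|h|/L\le\|D\phi(x)h\|\le L|h|,\qquad\|\phi(y)-\phi(x)-D\phi(x)(y-x)\|\le L|y-x|^2, \tag{1}
$$

and there is a vector $\psi_x\perp\phi(x)$ with

$$
\|\psi_x\|\le L,\qquad\langle\psi_x,\phi(y)\rangle\ge|y-x|^2 . \tag{2}
$$

Indeed, (1) holds because $\phi$ is a smooth immersion and $\mathcal X$ is compact and convex. For (2) with the cosine kernel, take $\phi=(1,\omega)/\sqrt2$ and let $\psi_x$ be a multiple of $(1,-\omega(x))$. Then $\langle\psi_x,\phi(y)\rangle$ is a multiple of $|\omega(x)-\omega(y)|^2$. With the Gaussian kernel, translate $x$ to $0$ and use

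$$
\phi(y)=e^{-|y|^2/2\sigma^2}\bigoplus_{l\ge0}(y/\sigma)^{\otimes l}/\sqrt{l!}.
$$

Let $\psi_x$ be a multiple of the identity matrix in the summand $l=2$. Then $\langle\psi_x,\phi(y)\rangle$ is a multiple of $|y|^2e^{-|y|^2/2\sigma^2}$, and $|y|$ is bounded.

For a probability vector $w$, put $p=\sum_jw_j\phi(X_j)$ and $e(w)=\min_{t\ge0}\|\phi(x)-tp\|$. Let $p^\perp$ be the component of $p$ orthogonal to $\phi(x)$. Since $K>0$, we have $e(w)=\|p^\perp\|/\|p\|<1$. Hence the NNK solution $\theta$ is nonzero, and its normalization minimizes $e$. By $\|p\|\le1$ and (1),

$$
\|p^\perp\|\le e(w)\le\|p-\phi(x)\|\le LJ_1(w).
$$

By (2), $v\le L\|p^\perp\|$. Since $\|\phi\|\equiv1$, we have $D\phi(x)m\perp\phi(x)$, so (1) gives $|m|/L\le\|p^\perp\|+Lv$. Thus $J_1(w)\le(2L+L^3)e(w)$, and (P2) holds with $\kappa=2L^2+L^4$.

For the local bandwidth, divide the displacements $X_j-x$ by $\rho(x)$. This gives the problem with $\sigma=1$ on the unit ball, whose $J_1$ equals the original $J_{\rho(x)}/\rho(x)^2$. ∎

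### B. Proof of Theorem 1

We use two elementary packing facts, valid for some $c_0>0$. For every $M\ge1$, the set $\mathcal X$ contains $M$ disjoint balls of radius $c_0M^{-1/d}$. For every $g\ge1$ and $1\le q<d$, the unit sphere $\mathbb S^q$ contains $g$ points at mutual distance at least $c_0g^{-1/q}$.

In both constructions below, $\mu$ is uniform on the union of the balls of radius $\zeta$ around finitely many *sites*. The radius $\zeta>0$ is chosen last, as small as needed.

*Step 1: the case $r\le CN^{-1/d}$.* Take $20N$ sites at mutual distance at least $cN^{-1/d}$, with independent fair labels. With probability at least $19/20$, the site of the test point holds no training point. Any classifier then errs with probability $1/2$. So some labeling gives error at least $19/40$.

This covers $k<k_0$ for any constant $k_0$, as well as $k>N/2$ and $k\ge k_2$. From now on, assume

$$
k_0\le k\le N/2,\qquad r=\min\{\bar\rho,(kN)^{-1/(2d-2)}\}\ge N^{-1/d}.
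$$

*Step 2: the cylinders.* Let $M=\lfloor N/(2k)\rfloor$, so that $2k\le N/M\le4k$. Put $\ell=c_1\bar\rho$. For a small constant $c_1$, the set $\mathcal X$ contains $M$ balls of radius $2\ell$ with gaps larger than $4\Lambda\ell$ between them.

Let $D\ge1$ be a large constant, to be fixed below. Choose $k_0\ge40$ so that $2Dk^{1/d}\le k$ for $k\ge k_0$. Set

$$
T=\lceil D\bar\rho/r\rceil,\qquad t=\ell/T,\qquad g=\lceil20N/(MT)\rceil .
$$

Then $D\le T\le2D\bar\rho/r\le2Dk^{1/d}\le k$, and therefore

$$
t\ge\frac{c_1r}{2D},\qquad20N\le MgT\le40N,\qquad g\le\frac{160k}T .
$$

Choose $g$ points $Z\subset\mathbb S^{d-2}$ at mutual distance at least $c_0g^{-1/(d-2)}$. In each of the $M$ balls, with its center as origin, place the sites

$$
(\ell z,jt),\qquad z\in Z,\quad1\le j\le T .
$$

We call $z$ the *line* and $j$ the *layer* of the site. For distinct $z,z'\in Z$,

$$
\ell\langle z,z-z'\rangle=\tfrac12\ell|z-z'|^2\ge\Delta:=\tfrac12c_0^2\,\ell\,g^{-2/(d-2)} .
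$$

Since $T^{2d-2}\ge(D\bar\rho)^{2d-2}kN$ and $\bar\rho^d=k/N$,

$$
\frac\Delta{t^2}\ge c_2\Bigl(\frac{T^{2d-2}}{k^2\bar\rho^{\,d-2}}\Bigr)^{1/(d-2)}\ge c_2D^2, \tag{3}
$$

where $c_2$ does not depend on $D$.

*Step 3: a likely event.* For large $D$, each of the following events fails with probability at most $1/20$.

- (E1) The test site holds no training point. The failure probability is at most $N/(MgT)$.
- (E2) On the test line, the $200$ sites above the test site hold a training point, and so do the $200$ sites below it. The failure probability is at most $400/T+2e^{-5}$.
- (E3) The test cylinder holds at least $k$ training points. The count is binomial with mean $\lambda\ge2k$. By Chebyshev's inequality, the failure probability is at most $\lambda/(\lambda/2+1)^2\le\min\{1/2,2/k\}$.
- (E4) At most $k$ training points of that cylinder lie within $400\Lambda$ layers of the test layer. By Markov's inequality, the failure probability is at most $4(800\Lambda+1)/T$.

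Assume that all four hold, which has probability at least $4/5$.

*Step 4: the weights.* All candidates lie in the test cylinder. Otherwise, by (E3), a point within distance $4\ell$ would be excluded while a point beyond $4\Lambda\ell$ is included, contradicting (P1).

The two points of (E2) are candidates. If one were not, (P1) would put it and all $k$ candidates within distance $\Lambda(200t+2\zeta)$ of $X$, contradicting (E4).

Some convex combination of these two points has $|m|\le2\zeta$ and $v\le(200t+2\zeta)^2$. By (P2), the NNK weights therefore satisfy

$$
|m|+v\le Ht^2,\qquad H=\lceil2\cdot200^2\kappa\rceil .
$$

Let $W_j$ be the total weight on layer $j$, and let $j_0$ be the test layer. Let $W$ be the total weight off the test line $z$. Taking the inner product of $m$ with $(z,0)$ gives $\Delta W\le|m|+2\zeta$. By (E1) and (3),

$$
W_{j_0}\le W\le\frac{H+1}{c_2D^2}.
$$

The layers more than $2H$ away from $j_0$ have total weight at most $v/(2Ht)^2\le1/4$. Hence some layer $j_1$ has weight at least $3/(16H+4)$. We fix $D$ large enough that this forces $W_{j_1}>W_{j_0}$.

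*Step 5: the labels.* Give layer $j$ of every cylinder the label $(1+\xi_j)/2$, where the $\xi_j$ are independent fair signs. The weights do not depend on these signs. The classifier errs whenever

$$
W_{j_0}+W_{j_1}\xi_{j_0}\xi_{j_1}+\xi_{j_0}\sum_{j\ne j_0,j_1}W_j\xi_j<0 .
$$

With probability at least $1/4$, we have $\xi_{j_0}\xi_{j_1}=-1$ and the last term is nonpositive. So the error averaged over labelings is at least $1/5$, and some fixed labeling has at least this error. Its classes are at distance at least $t/2\ge cr$.

Finally, in either construction let $\delta=cr\le1$ be a lower bound on the distance between the classes. The function $\eta(x)=\min\{\delta,\operatorname{dist}(x,\text{class }0)\}^\alpha$ belongs to $\mathcal F_\alpha$ and equals $\delta^\alpha f$ on the support of $\mu$. Each classification error gives a regression error of at least $\delta^\alpha/2$. Thus $B_\alpha\ge\delta^{2\alpha}/20$. ∎

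### C. Proof of Theorem 2

Draw $N+1$ independent points $x_0,\dots,x_N$ from $\mu$, and run NNK at each $x_i$ with the other $N$ points as training set. Denote the resulting quantities by $S_i,w_{ij},m_i,u_i,v_i,\rho_i,\tau_i$. Each run has the law of the test problem, so it suffices to bound $\frac1{N+1}\sum_iu_i^2$ for every configuration. We allow both choices of $\tau_i$ from Proposition 1, for later use.

*Dual certificates.* Let $\epsilon_i$ be the minimum of $J_{\tau_i}$ at $x_i$. If $\epsilon_i=0$, then $m_i$, $u_i$ and $v_i$ vanish by (P2), and we omit $i$ from all sums. By the minimax theorem,

$$
\epsilon_i=\max_{|n|\le\tau_i}\ \min_{j\in S_i}\bigl(|x_j-x_i|^2-\langle n,x_j-x_i\rangle\bigr).
$$

Let $n_i$ be a maximizer, and put

$$
q_i(y)=\epsilon_i+\langle n_i,y-x_i\rangle-|y-x_i|^2 .
$$

Then $q_i(x_j)\le0$ for $j\in S_i$. Hence $\sum_jw_{ij}|q_i(x_j)|=v_i-\langle n_i,m_i\rangle-\epsilon_i$. Together with (P2), these facts give

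$$
\sum_jw_{ij}|q_i(x_j)|\le\kappa\epsilon_i,\qquad u_i^2\le v_i\le\kappa\epsilon_i,\qquad\epsilon_i\le|n_i|\rho_i+\rho_i^2 . \tag{4}
$$

*Groups.* Let $\gamma=1/(4\Lambda)$. For each $\rho\in2^{\mathbb Z}$, partition $\mathbb R^d$ into congruent cubes of diameter $\gamma\rho$. A *group of scale $\rho$* is a nonempty set consisting of all $i$ with $\rho/2<\rho_i\le\rho$ and $x_i$ in a given cube.

For $i$ in such a group, call $l\in S_i$ *near* if $|x_l-x_i|\le\gamma\rho$. Write $u_i=u_i'+u_i''$, where $u_i'$ is the contribution of the near candidates. By (P1), every other point at distance less than $\rho_j/\Lambda$ from $x_j$ is a candidate of $j$. Since $2\gamma\rho<\rho_j/\Lambda$, any $i,j$ in the same group satisfy

$$
\{i\}\cup\{\text{near candidates of }i\}\subset S_j\cup\{j\}. \tag{5}
$$

In particular, a group has at most $k+1\le2k$ members.

There are at most $C\rho^{-d}$ groups of scale $\rho$, because $\mathcal X$ is bounded. There are also at most $CN/k$ of them. Indeed, the cube of a group has at least $k$ points within distance $\rho$, and each point is within distance $\rho$ of at most $C$ cubes. Summing geometric series on both sides of $\bar\rho$ gives

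$$
\sum_{\text{groups}}\rho^a\le C_a\,\frac Nk\,\bar\rho^{\,a}\qquad(0<a<d). \tag{6}
$$

Call $i$ *inner* if $\|n_i\|_\infty<8\rho$, and *outer* otherwise.

**Lemma 1.** *In every group of scale $\rho$,*

$$
\sum_{\rm inner}\epsilon_i^{d/2}\le C\rho^d,\qquad\sum_{\rm outer}\epsilon_i^{(d-1)/2}\le C\rho^{(d-1)/2},\qquad\sum_{\rm outer}(u_i')^{d-1}\le C\rho^{d/2}.
$$

*Proof.* Place the origin in the cube of the group, so that $|x_i|\le\rho$.

*Inner indices.* Put $b_i=n_i+2x_i$. For $i\ne j$, the function $q_i-q_j$ is affine with gradient $b_i-b_j$. By (5), it is at least $\epsilon_i$ at $x_i$ and at most $-\epsilon_j$ at $x_j$. Therefore

$$
|(x_i+b_i)-(x_j+b_j)|^2\ge4\langle b_i-b_j,x_i-x_j\rangle\ge4(\epsilon_i+\epsilon_j).
$$

The open balls with centers $x_i+b_i$ and radii $\sqrt{\epsilon_i}$ are thus disjoint. By (4), they lie in a ball of radius $C\rho$. Comparing volumes proves the first bound.

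*Outer indices.* These occur only when $\tau_i=1$. Split them into classes according to the dyadic $R\in[4\rho,1]$ with $2R\le\|n_i\|_\infty<4R$, and according to a coordinate and sign attaining this norm. Fix one class. After permuting and reflecting coordinates, $n_{i,d}=\|n_i\|_\infty$.

We first modify the certificates so that their differences do not depend on the last coordinate. Set

$$
\lambda_i=\frac{R-2x_{i,d}}{n_{i,d}}\in\Bigl[\frac18,\frac34\Bigr],\qquad p_i(y)=\lambda_iq_i(y)-(1-\lambda_i)|y-x_i|^2,\qquad e_i=\lambda_i\epsilon_i .
$$

Then $p_i(y)+|y|^2$ is affine. Its gradient $b_i=\lambda_in_i+2x_i$ satisfies $b_{i,d}=R$ and $|b_i|\le CR$. By (4),

$$
p_i(x_i)=e_i,\qquad p_i(x_l)\le0\ \ (l\in S_i),\qquad\sum_lw_{il}|p_i(x_l)|\le8\kappa e_i . \tag{7}
$$

Next we attach a segment to each index. The length of a vector is at most the sum of the $2d$ positive and negative parts of its coordinates. Hence, selecting by the sign of one coordinate, we obtain a set $V_i$ of near candidates such that

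$$
a_i=\sum_{l\in V_i}w_{il}(x_l-x_i)\quad\text{satisfies}\quad|a_i|\ge u_i'/(2d).
$$

For $0\le s\le s_0:=1/(32\kappa)$, let $\pi$ be the probability measure that puts mass $sw_{il}$ on $x_l$ for $l\in V_i$, and the rest on $x_i$. Its mean is $y=x_i+sa_i$. By (7),

$$
\int p_i\,d\pi\ge(1-s-8\kappa s)e_i\ge\tfrac{23}{32}e_i .
$$

Let $j\ne i$ be in the same class. By (5), all indices charged by $\pi$ are candidates of $j$, except possibly $j$ itself, which has mass at most $s$. So $\int p_j\,d\pi\le e_j/32$. Since $p_i-p_j$ is affine,

$$
(p_i-p_j)(y)\ge\tfrac{23}{32}e_i-\tfrac1{32}e_j .
$$

Add the corresponding inequality for $p_j-p_i$ at $y'=x_j+s'a_j$, where $0\le s'\le s_0$. This yields

$$
\langle b_i-b_j,y-y'\rangle\ge\tfrac12(e_i+e_j). \tag{8}
$$

Let $\Pi$ delete the last coordinate. Because $b_{i,d}=b_{j,d}$, (8) remains true after applying $\Pi$ to both vectors. Define

$$
\Sigma_i=\{\Pi(x_i+sa_i+\rho b_i/R):0\le s\le s_0\},\qquad\delta_i=\sqrt{\rho e_i/R}.
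$$

By (8) and $|a+b|^2\ge4\langle a,b\rangle$,

$$
\operatorname{dist}(\Sigma_i,\Sigma_j)^2\ge2(\delta_i^2+\delta_j^2)\ge(\delta_i+\delta_j)^2 .
$$

So the open $\delta_i$-neighborhoods of the segments $\Sigma_i$ in $\mathbb R^{d-1}$ are disjoint. By (4), $\delta_i\le C\rho$, so these tubes lie in a ball of radius $C\rho$. Comparing volumes,

$$
\sum_i(|\Pi a_i|+\delta_i)\,\delta_i^{d-2}\le C\rho^{d-1}. \tag{9}
$$

It remains to check that $\Pi$ does not shorten $a_i$ too much. We have $\langle n_i,x_l-x_i\rangle=q_i(x_l)-\epsilon_i+|x_l-x_i|^2$, so (4) gives $|\langle n_i,a_i\rangle|\le3\kappa\epsilon_i$. As $n_{i,d}=\|n_i\|_\infty\ge2R$,

$$
|a_{i,d}|\le\sqrt d\,|\Pi a_i|+C\epsilon_i/R,\qquad\text{where }\epsilon_i/R\le8\delta_i^2/\rho\le C\delta_i .
$$

Thus $u_i'\le C(|\Pi a_i|+\delta_i)$. Also $\delta_i^2\ge\rho\epsilon_i/(8R)\ge c\rho(u_i')^2/R$. Substituting in (9),

$$
\sum_i\epsilon_i^{(d-1)/2}\le C(\rho R)^{(d-1)/2},\qquad\sum_i(u_i')^{d-1}\le C\rho^{d/2}R^{(d-2)/2}.
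$$

Summing over the $2d$ signed coordinates and over dyadic $R\le1$ finishes the proof. ∎

**Lemma 2.** *Let $p\ge2$ and $0<2\beta/p<d$. Suppose that numbers $z_i\ge0$ satisfy $\sum z_i^p\le C\rho^\beta$ in every group, where $\rho$ is its scale. Then*

$$
\frac1{N+1}\sum_iz_i^2\le C'(\bar\rho^{\,\beta}/k)^{2/p}.
$$

*Proof.* By Hölder's inequality, a group contributes at most $2k(C\rho^\beta/k)^{2/p}$ to the sum. Apply (6). ∎

*Proof of Theorem 2.* We bound three contributions to the mean of $u_i^2$, using Lemma 1 for each.

For inner indices, (4) gives $\sum u_i^d\le C\rho^d$ in each group. By Lemma 2, they contribute at most $CN^{-2/d}$.

For the near parts $u_i'$ of outer indices, apply Lemma 2 with $p=d-1$ and $\beta=d/2$. They contribute at most $C(kN)^{-1/(d-1)}$.

For the remaining parts of outer indices, $u_i''\le v_i/(\gamma\rho)\le C\epsilon_i/\rho$. Hence $\sum(u_i'')^{(d-1)/2}\le C$ in each group. Scales $\rho\le1/N$ contribute at most $N^{-2}$. The other scales contain at most $C(N/k)\log N$ groups. Since $(d-1)/2\ge2$, Jensen's inequality bounds their contribution by $C((\log N)/k)^{4/(d-1)}$.

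In addition, $u_i\le\rho$ and (6) bound the whole mean by $C\bar\rho^2$. Altogether,

$$
\mathbb Eu^2\le C\min\Bigl\{\bar\rho^2,\ N^{-2/d}+(kN)^{-1/(d-1)}+\Bigl(\frac{\log N}k\Bigr)^{4/(d-1)}\Bigr\}\le C(r+\tilde r)^2 .
$$

For $\eta\in\mathcal F_\alpha$, the bias is at most $\sum_jw_j|X_j-X|^\alpha\le u^\alpha$, and $\mathbb Eu^{2\alpha}\le(\mathbb Eu^2)^\alpha$. Finally, $\tilde r\le r$ if $k\le k_1$ or $k^3\ge N\log^4N$. In these ranges, Theorem 1 gives the matching lower bound.

For Remark 2, bound the minimum defining $\tilde r$ by the weighted geometric mean of its two terms, with weight $3d/(6d-2)$ on the first. This gives $\tilde r\le(kN)^{-1/(2d-2)}N^{1/((d-1)(3d-1))}\log N$, and $(kN)^{-1/(2d-2)}\le r$ for $k\ge k_1$. ∎

### D. Proofs of Corollaries 2.1–2.3

*Corollary 2.1.* We have

$$
N^{1/d}r=\max\bigl\{1,\min\{k^{1/d},(k_2/k)^{1/(2d-2)}\}\bigr\}.
$$

So the stated condition is equivalent to $r=O(N^{-1/d})$, and it is necessary by Theorem 1. For sufficiency, by Theorem 2 it remains to bound $\tilde r$. If $k\le C$, then $\tilde r\le\bar\rho=O(N^{-1/d})$. If $k\ge k_2/C$, then $\tilde r\le r$ for large $N$, since $1-2/d>1/3$. ∎

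*Corollary 2.2.* Take the distribution of Theorem 1 for $k=\lfloor k_1\rfloor$. Its classes are at distance at least $\delta=cN^{-2/(3d-2)}$. With any number of candidates, an error requires weight at least $1/2$ on the wrong class, and hence $u\ge\delta/2$. With $1$ or $N$ candidates, Theorem 2 gives $\mathbb Eu^2\le CN^{-2/d}$. Markov's inequality bounds the error by $CN^{-2/d}\delta^{-2}$, as claimed. ∎

*Corollary 2.3.* Write $\nu(x)=\operatorname{var}(Y\mid X=x)$. Given the inputs, the mean squared error equals the squared bias plus $\sum_jw_j^2\nu(X_j)$. The first term is at most $A^2u^{2\alpha}$. The second is at most $\sum_jw_j\nu(X_j)\le\nu(X)+A'u^{\alpha'}$. Take expectations, and apply Jensen's inequality and Theorem 2. ∎

### E. Proof of Theorem 3

*Upper bound.* For $\eta\in\mathcal F_2$, Taylor's formula bounds the bias at $x_i$ by $|m_i|+v_i\le\kappa\epsilon_i$. Apply Lemmas 1 and 2 to $\epsilon_i$. The inner indices, with $p=d/2$ and $\beta=d$, contribute at most $CN^{-4/d}$. The outer indices, with $p=\beta=(d-1)/2$, contribute at most $C\bar\rho^2k^{-4/(d-1)}$. Both applications are valid for $d\ge5$.

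*Lower bound.* In Step 1 of the proof of Theorem 1, put disjoint smooth bumps of radius $cN^{-1/d}$ and height $c'N^{-2/d}$ on the sites labeled $1$, each constant near its site. For small $c'$, their sum lies in $\mathcal F_2$. As before, $B_2\ge cN^{-4/d}$. This suffices when $k>N/2$, since the second term of the rate is then $O(N^{-4/d})$.

For $k\le N/2$, take the $M$ balls of Step 2. In each, place $\lceil20N/M\rceil\le81k$ sites on the concentric sphere of radius $\ell$, at mutual distance at least $c\ell k^{-1/(d-1)}$. Let $\mu$ be uniform on these sites.

Events (E1) and (E3) hold together with probability at least $9/20$. Every candidate is then at another site of the test sphere, and so lies at least $c\ell k^{-2/(d-1)}$ behind the tangent plane at $X$. Hence

$$
\mathbb E|m|^2\ge c\bar\rho^2k^{-4/(d-1)}.
$$

Some coordinate of $m$ carries at least a $1/d$ share of this expectation. An affine function of that coordinate with a small constant slope belongs to $\mathcal F_2$. Its bias is the slope times that coordinate of $m$, which gives the second term. ∎

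### F. Proof of Theorem 4

Now $|n_i|\le\tau_i=\rho_i\le\rho$, so every index is inner. The inner estimate in the proof of Theorem 2 gives $\mathbb Eu^2\le CN^{-2/d}$, and hence the bound on $B_\alpha$.

For $\eta\in\mathcal F_2$, (P2) bounds the bias at $x_i$ by $|m_i|+v_i\le C\epsilon_i/\rho$. By Lemma 1, $\sum(\epsilon_i/\rho)^{d/2}\le C\rho^{d/2}$ in each group. Lemma 2 with $p=\beta=d/2$ gives

$$
B_2(N,k)\le C\bar\rho^2k^{-4/d}=C(kN)^{-2/d}. \qquad ∎
$$
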